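# Soft Elimination Is Universal: log log T Batches Suffice for Linear Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in linear partial monitoring, $O(\log\log T)$ batches are nearly as good as full adaptivity, *problem by problem*. For every problem with $K$ actions and a symmetric convex parameter set of any dimension, our algorithm uses $\lceil\log_2\log_2T\rceil$ batches. Its regret is within a factor $O(\sqrt{\log(KT)}\log\log T)$ of that problem's minimax regret, whatever the rate may be. Its dependence on the number of batches matches the lower bound for two-armed bandits.

For large action sets, drawn from an unknown context distribution and accessed through a linear optimization oracle, we obtain a factor polynomial in the dimension. This result extends to every convex parameter set containing the origin. Symmetry cannot be dropped from the first result, nor the origin from the second. The proofs show that an optimal adaptive algorithm, simulated on a shrunken estimate, supplies the exploration that soft elimination needs.

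## 1 Introduction

In linear partial monitoring [10, 11], each action $a$ has a reward vector $x_a$ and a feedback matrix $F_a$. Playing it earns $\langle x_a,\theta_\star\rangle$ and reveals a noisy copy of $F_a\theta_\star$, where the unknown $\theta_\star$ lies in a known set $\Theta\subseteq\mathbb R^d$. Linear bandits are the case $F_a=x_a^\top$. Other matrices model comparisons, side observations and paid measurements. Taking $\Theta$ to be a ball in a function space gives Lipschitz, Hölder and kernel bandits.

**Batched Setting.** A batched learner receives its feedback only a few times during the $T$ rounds. It is known that $O(\log\log T)$ batches suffice for multi-armed [3, 4], contextual linear [2, 5, 6], Lipschitz [8] and several kernel bandits [9]. Each proof bounds the regret of a particular algorithm and compares it with a separately established minimax rate.

**General Feedback.** In partial monitoring, the minimax rate depends on the geometry of the actions, the feedback and $\Theta$, and it is often unknown. Eliminating suboptimal actions also fails, because they may be the only source of information. Hanna, Yang and Fragouli [1] introduced *soft elimination*, which rescales actions by their estimated gaps and discards none. Their purpose was to make batching computationally efficient for large action sets. Their idea suggests a broader question: *are $O(\log\log T)$ batches enough for every linear problem?*

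**Our Contributions.** Let $R_T^\star$ be the minimax regret of the given problem over fully adaptive, computationally unbounded learners. With $\lceil\log_2\log_2T\rceil$ batches, we obtain the following.

- For $K$ actions and any symmetric convex $\Theta$, the regret is $O(\sqrt{\log(KT)}\log\log T)\,R_T^\star$. The factor does not depend on the dimension (Theorem 1).
- For arbitrary action sets drawn from an unknown distribution, $k$-dimensional feedback and the unit ball $\Theta$, the regret is $\tilde O(d\sqrt k)(R_T^\star+\sqrt T)$. Each round uses $\tilde O(k)$ linear optimization calls (Theorem 2).
- For any convex $\Theta$ containing the origin, the factor is $\tilde O(d^{5/2}\sqrt k)$. This algorithm also needs an upper bound on $R_T^\star$ and one centroid computation per batch (Theorem 3).

Without the respective geometric hypotheses, the first and third guarantees can require $\Omega(\log T/\log\log T)$ batches (Theorem 4).

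**Related Work.** Soft elimination, and the invariant that all gaps are known up to constant factors, come from [1]. Representing a policy by its mean feature vector is the reduction of [2]. The guarantees in [1, 2, 5, 6, 7] concern bandit feedback and match or approach the worst case over action sets. Qin and Zhang [15] obtain few updates for general reward classes, with regret bounded by a coverage-based complexity measure. To our knowledge, no earlier result compares $O(\log\log T)$ batches with the minimax regret of each individual problem.

**Algorithms for general feedback.** Information-directed sampling attains the optimal exponent of $T$ in finite linear partial monitoring games [11, 12]. The decision-estimation coefficient characterizes regret in wider generality, up to factors measuring the size of the model or decision class [13, 14]. The associated algorithms are sequential. Our Lemma 1 is a two-point argument of the kind used in that literature.

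**Estimation and design.** For noiseless linear estimation over symmetric convex sets, it is classical that adaptivity does not help deterministic methods [19]. With noise, such estimation is governed by two-point subproblems [20]. Theorem 1 is a counterpart of these facts for regret.

We optimize designs jointly with estimators as in [21], and use robust means as in [22]. Our oracle routine draws on Gaussian-width designs [17] and the line searches of [1, 18]. It also uses Gopalan's idea of freezing the estimate while the design adapts [16], with which he obtains $O(d\sqrt T)$ regret for fixed-action linear bandits in $O(\log T)$ stages. Table 1 in App. A gives a comparison.

## 2 Model and Notation

**Notation.** We write $\mathcal B_r$ and $\mathcal S_r$ for the Euclidean ball and sphere of radius $r$, and $\|u\|_V=\sqrt{u^\top Vu}$. The letters $C,c$ denote positive universal constants that may change between lines. We assume $T\ge4$ and set $\ell=\log(2dT)$.

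**Linear Partial Monitoring.** An action is a pair $a=(x_a,F_a)\in\mathbb R^d\times\mathbb R^{k\times d}$. In round $t$, the learner receives a compact action set $\mathcal A_t\sim\mathcal D$, independent of the past. It plays $a_t\in\mathcal A_t$ and observes $y_t=F_{a_t}\theta_\star+\eta_t$. Conditionally on everything before it, the noise is 1-sub-Gaussian: $\mathbb Ee^{\langle v,\eta_t\rangle}\le e^{\|v\|_2^2/2}$ for all $v$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle x_a-x_{a_t},\theta_\star\rangle.\tag{1}$$
The benchmark is $R_T^\star=\inf\sup_{\theta_\star\in\Theta}R_T$ under standard Gaussian noise. The infimum ranges over all fully adaptive algorithms, which may depend on $\mathcal D$.

**Assumption 1.** *(Convexity and boundedness.)* The set $\Theta$ is compact, convex and contains $0$. Also, $\|F_a\theta\|_2\le1$ for all actions $a$ and all $\theta\in\Theta$.

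**Batched Setting.** We use the model of [1]. The rounds are divided in advance into at most $M$ batches, and an action may depend on anything seen so far except the feedback of the current batch.

For the upper bounds, let $1\le M\le\lceil\log_2\log_2T\rceil$ and $q=T^{1/(2-2^{1-M})}$. Following [3, 4], set $T_m=\lceil q^{2-2^{1-m}}\rceil$, so that $T_0=1$ and $T_M=T$. Then
$$T_m\sqrt{T/T_{m-1}}\le2\rho_MT,\qquad\rho_M:=T^{1/(2^{M+1}-2)}.\tag{2}$$
For $M=\lceil\log_2\log_2T\rceil$ we have $\rho_M\le2$. All algorithms stop after $T$ rounds.

**Policies and gaps.** A policy $\pi$ maps each action set measurably to a distribution on that set. With $\mathcal A\sim\mathcal D$ and $a\sim\pi(\mathcal A)$, define
$$x^\pi=\mathbb Ex_a,\quad\|u\|_\pi^2=\mathbb E\|F_au\|_2^2,\quad h(\theta)=\mathbb E\max_{b\in\mathcal A}\langle x_b,\theta\rangle,\quad\Delta_\theta(\pi)=h(\theta)-\langle x^\pi,\theta\rangle.$$
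We abbreviate $\Delta_{\theta_\star}$ as $\Delta_\star$. The cost of confusing $\theta+u$ with $\theta-u$ is
$$J(\theta,u)=h(\theta+u)+h(\theta-u)-2h(\theta)=\max_{\pi,\pi'}\{\langle x^\pi-x^{\pi'},u\rangle-\Delta_\theta(\pi)-\Delta_\theta(\pi')\}.\tag{3}$$
Soft elimination at level $\zeta>0$ measures errors in the seminorm
$$N_{\theta,\zeta}(u)=\sup_{\pi,\pi'}\frac{\langle x^\pi-x^{\pi'},u\rangle}{1+(\Delta_\theta(\pi)+\Delta_\theta(\pi'))/\zeta}.\tag{4}$$
Since $\Delta_{s\theta}=s\Delta_\theta$ for $s>0$, comparing (3) and (4) gives
$$N_{\theta,\zeta}(u)\le s\iff J(s\theta/\zeta,u)\le s,\qquad\text{and}\qquad N_{\theta,\zeta}(u)\le s+J(s\theta/\zeta,u).\tag{5}$$

**Goal.** We seek batched algorithms whose regret is close to $R_T^\star$ for every problem $(\mathcal D,\Theta)$.

## 3 Soft Elimination for Symmetric Convex Problems

In this section $\mathcal A_t=\mathcal A$ is a fixed set of $K$ actions, and $\Theta=-\Theta$. By restricting to the span of $\Theta$, we may assume that it is the unit ball of a norm $\|\cdot\|_\Theta$.

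### 3.1 Main Result

**Theorem 1.** *Under Assumption 1, Algorithm 1 uses at most $M$ batches, and for every $\theta_\star\in\Theta$,*
$$R_T\le CM\rho_M\sqrt{\log(KT)}\;R_T^\star.$$
*In particular, $\lceil\log_2\log_2T\rceil$ batches give $R_T=O(\sqrt{\log(KT)}\log\log T)\,R_T^\star$.*

The algorithm does not know $R_T^\star$. In each batch it solves two convex programs of polynomial size and samples from a single distribution.

For the two-armed bandit, $R_T^\star=O(\sqrt T)$, whereas $M$ batches force regret $\Omega(\rho_M\sqrt T)$ [3, 4]. So $\rho_M$ is optimal: *up to logarithms, no symmetric convex problem benefits more from adaptivity than the two-armed bandit.*

Because the dimension does not appear, the theorem also covers nonparametric classes.

**Corollary 1.** *Let $\mathcal F=-\mathcal F$ be a convex class of functions $[0,1]^n\to[-1,1]$ satisfying $|f(a)-f(b)|\le L\|a-b\|_\infty^\alpha$, where $L\ge1$ and $0<\alpha\le1$. With bandit feedback, $\lceil\log_2\log_2T\rceil$ batches achieve regret $O(\sqrt{(n/\alpha)\log(LT)}\log\log T)(R_T^\star+1)$.*

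This includes Lipschitz and Hölder balls, and every Sobolev, Besov or kernel ball meeting these bounds. Both results are proved in App. C.

### 3.2 SoftMonitor (Algorithm 1) Description

**Intuition.** The algorithm keeps an estimate $\theta$ and an error level $\zeta$. It estimates each reward difference with a tolerance proportional to $\zeta$ plus the two estimated gaps. Any action may be used for this purpose, as long as the average estimated gap is at most $\zeta$.

**Steps.** For $a,b\in\mathcal A$, let
$$\phi_{ab}=\frac{x_a-x_b}{1+(\Delta_\theta(a)+\Delta_\theta(b))/\zeta},$$
so that $N_{\theta,\zeta}(u)=\max_{a,b}\langle\phi_{ab},u\rangle$. We minimize $s$ over distributions $p$ on $\mathcal A$ and functions $g_{ab}:\mathcal A\to\mathbb R^k$, subject to the following for all $a,b$:
$$\Delta_\theta(p)\le\zeta,\qquad\sup_{u\in\Theta}\big|\langle\phi_{ab},u\rangle-\mathbb E_{i\sim p}\langle g_{ab}(i),F_iu\rangle\big|\le s,\qquad\mathbb E_{i\sim p}\|g_{ab}(i)\|_2^2\le Ts^2.\tag{6}$$
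The three constraints control regret, bias and variance. The program is convex in $p$, the products $p(i)g_{ab}(i)$, and $s^2$.

Let $D=\max_{a,b}\max_{u\in\Theta}\langle x_a-x_b,u\rangle$. We assume $D>0$, since otherwise there is no regret. Then every feasible $s$ is positive.

> **Algorithm 1 [SoftMonitor]**
>
> Set $B=\lceil8\log(K^2MT)\rceil$, $\theta=0$ and $\zeta=D$. For $m=1,\dots,M$:
>
> 1. Find $(p,g,s)$ satisfying (6), with $s$ at most twice the optimum.
> 2. Play $T_m$ independent draws from $p$. If $T_m<B$, go to the next batch.
> 3. Form $B$ blocks of $\lfloor T_m/B\rfloor$ rounds. Let $\hat Z_{ab}$ be the median of the block averages of $\langle g_{ab}(a_t),y_t\rangle$. Set $\tau=5s\sqrt{BT/T_m}$.
> 4. Look for $\theta'\in\Theta$ with $\max_{a,b}|\langle\phi_{ab},\theta'\rangle-\hat Z_{ab}|\le2\tau$. If one exists and $24\tau\le\zeta$, replace $(\theta,\zeta)$ by $(\theta',24\tau)$.

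### 3.3 Proof Outline for Theorem 1

We must bound the value of (6) using only the existence of a good adaptive algorithm. The first step says that such an algorithm has to observe every direction that affects its decisions.

**Lemma 1.** *Let $\epsilon>R_T^\star/T$ and $\theta\in\Theta$. There is a policy $p$ with $\Delta_\theta(p)\le\epsilon$ such that $J(\theta,u)\le4\epsilon$ whenever $\theta\pm u\in\Theta$ and $4T\|u\|_p^2\le1$.*

This concerns only the final accuracy $\epsilon$, while early batches know the parameter much less accurately. We therefore apply it to the shrunken estimate $4\epsilon\theta/\zeta$. At that parameter, all actions with estimated gap $O(\zeta)$ are nearly tied, so the adaptive algorithm must be able to compare all of them.

**Lemma 2.** *Suppose $\Theta=-\Theta$. Let $\epsilon>R_T^\star/T$, $\theta\in\Theta$ and $\zeta\ge8\epsilon$. There is a policy $p$ with $\Delta_\theta(p)\le\zeta$ and*
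$$N_{\theta,\zeta}(u)\le8\epsilon\max\{\|u\|_\Theta,\sqrt T\|u\|_p\}\quad\text{for all }u.\tag{7}$$

By duality, (6) then has value at most $8\epsilon$. The remaining step propagates gap estimates, adapting Lemma 5 of [1]. Call $(\theta,\zeta)$ **valid** if every policy satisfies $\Delta_\star\le2\Delta_\theta+\zeta$ and $\Delta_\theta\le2\Delta_\star+\zeta$.

**Lemma 3.** *If $(\theta,\zeta)$ is valid, $0<\zeta'\le\zeta$, and $N_{\theta,\zeta}(\theta'-\theta_\star)\le\zeta'/8$, then $(\theta',\zeta')$ is valid.*

The three lemmas hold with contexts as well, and are proved in App. B. Together they show that batch $m$ has regret $O(\epsilon\sqrt{BT/T_{m-1}})$ per round. Summing with (2) gives the theorem.

## 4 Algorithms for Contextual Problems with Large Action Spaces

We now allow infinite action sets and an unknown distribution $\mathcal D$.

**Assumption 2.** *(Normalization and linear optimization oracle.)* We have $\Theta\subseteq\mathcal B_1$, $\|x_a\|_2\le1$ and $\|F_a\|_{\rm op}\le1$. An oracle maximizes any linear function of $(x_a,F_a)$ over the current action set, with a fixed measurable tie-breaking rule.

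For bandit feedback, this is the oracle of [1]. We state our bounds through a two-point quantity that can be smaller than $R_T^\star/T$.

**Definition 1.** A number $z>0$ is **admissible** if, whenever $\theta\pm u\in\Theta$,
$$\Big[\,8T\|u\|_\pi^2\le1+\Delta_\theta(\pi)/z\ \text{ for all }\pi\,\Big]\implies J(\theta,u)\le z.\tag{8}$$
Let $\omega_T$ be the infimum of the admissible numbers.

Increasing $z$ preserves admissibility. Lemma 1 with $\epsilon=z/4$ shows that every $z>4R_T^\star/T$ is admissible. Hence
$$T\omega_T\le4R_T^\star.\tag{9}$$

**Theorem 2.** *Under Assumption 2 with $\Theta=\mathcal B_1$, Algorithm 3 uses at most $M$ batches and has regret*
$$R_T\le CM\rho_M\,d\sqrt k\,\ell^{3/2}\,(T\omega_T+\sqrt T).$$
*It knows neither $\mathcal D$ nor $\omega_T$. Each round takes $O(k\ell)$ oracle calls and ${\rm poly}(d,k,\ell)$ further operations.*

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 4 with any admissible input $z$ uses at most $M$ batches and has regret*
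$$R_T\le CM^2\rho_M\,d^{5/2}\sqrt k\,\ell^3\,Tz+1.$$
*Its cost per round is as in Theorem 2, plus one centroid computation per batch.*

The proofs are in App. E and F. Together with (9), they also determine the minimax regret of all these problems: it is $T\omega_T$, up to a factor ${\rm poly}(d,k,\log T)$ and an additive constant.

**Bandit feedback.** When $F_a=x_a^\top$, the number $z=1/\sqrt{2T}$ is admissible. Indeed, the premise of (8) gives
$$|\langle x^\pi,u\rangle|\le\|u\|_\pi\le\tfrac z2\sqrt{1+\Delta_\theta(\pi)/z}\le\tfrac z2+\Delta_\theta(\pi),$$
and (3) then gives $J(\theta,u)\le z$. Theorem 2 thus yields the optimal rate $\tilde O(d\sqrt T)$ [23], compared with $\tilde O(d^{3/2}\sqrt T)$ in [1]. Unlike the algorithm of [1], ours updates its design from the contexts of the current batch, as their model permits.

**The Probe subroutine.** Both algorithms explore by drawing a direction of uncertainty and trading the information about it against the estimated gap. To use a linear oracle, we approximate a square by its tangents. Let
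$$\Lambda=\{0\}\cup\{\pm2^i/T:i\in\mathbb Z,\ 0\le i\le\log_2(T\sqrt d)\},\qquad\psi(v)=\max_{j\le k,\ \lambda\in\Lambda}(2\lambda v_j-\lambda^2).$$
If $1/T\le\|v\|_\infty\le\sqrt d$, some $\lambda\in\Lambda$ lies in $(\|v\|_\infty/2,\|v\|_\infty]$. Therefore
$$\max\{0,\tfrac34\|v\|_\infty^2-T^{-2}\}\le\psi(v)\le\|v\|_\infty^2\quad\text{whenever }\|v\|_\infty\le\sqrt d.\tag{10}$$

> **Algorithm 2 [Probe$(\theta,\zeta,n)$]**
>
> Set $Q=10d^2\ell$, $\mu=Q/(n\zeta)$ and $V_1=\mathbf I$. For $t=1,\dots,n$:
>
> 1. Draw $g_t$ uniformly from $\mathcal S_{\sqrt d}$ and set $\xi_t=V_t^{-1/2}g_t$.
> 2. Play a maximizer $a_t$ of $\psi(F_a\xi_t)+\mu\langle x_a,\theta\rangle$, using one oracle call for each $(j,\lambda)$.
> 3. Set $V_{t+1}=V_t+F_{a_t}^\top F_{a_t}$.
>
> Return $V=V_{n+1}$ and, at the end of the batch, $\bar\theta=V^{-1}\sum_tF_{a_t}^\top y_t$.

Probe leaves an error that no inexpensive policy can easily observe. To quantify this, define the seminorm $I_{\theta,\zeta}$ by
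$$I_{\theta,\zeta}(u)^2=\sup_\pi\frac{\|u\|_\pi^2}{1+\Delta_\theta(\pi)/\zeta}.$$
Write $\xi=V^{-1/2}g$ for a fresh uniform $g\in\mathcal S_{\sqrt d}$. The symbols $\mathbb E_\xi$ and $\mathbb P_\xi$ refer to $g$ alone. The next lemma is proved in App. D.

**Lemma 4.** *There is $\beta=C\sqrt\ell\ge1$ such that the following hold for $n\le T$, conditionally on the history before the call to Probe.*

1. *The policies $\pi_t$ that it uses satisfy $\mathbb E\sum_t\Delta_\theta(\pi_t)\le n\zeta$.*
2. *With probability at least $1-T^{-3}$, we have $\mathbb E_\xi I_{\theta,\zeta}(\xi)^2\le4kQ/n$.*
3. *Let $N$ be a seminorm determined by that history and $V$, and let $w=\mathbb E_\xi N(\xi)$. Then $\mathbb P_\xi(N(\xi)>\beta w)\le T^{-3}$ and $\mathbb P(N(\bar\theta-\theta_\star)>\beta w)\le T^{-3}$.*

**The unit ball.** Algorithm 3 uses the second half of each batch to measure its own error level. Let $J_{\mathcal A}$ denote (3) for the single action set $\mathcal A$. It takes three oracle calls to compute.

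> **Algorithm 3**
>
> Set $\theta=0$ and $\zeta=2$. For $m=1,\dots,M$, use a batch of length $2n$, where $n=T_m$:
>
> 1. Run Probe$(\theta,\zeta,n)$.
> 2. Set $s_0=\sqrt{8d\ell/n}$ and $S=\{2^is_0:i=0,\dots,\lceil\log_2T\rceil\}$.
> 3. For $n$ more rounds, play greedily for $\theta$ and draw a fresh copy $\xi_t$ of $\xi$. For $s\in S$, let $\hat J(s)$ be the average of $J_{\mathcal A_t}(s\theta/\zeta,\xi_t)$ over these rounds.
> 4. Take the smallest $s\in S$ with $\hat J(s)\le3s$. If $40\beta s\le\zeta$, replace $(\theta,\zeta)$ by $(\bar\theta,40\beta s)$.

**General convex sets.** Without symmetry, a parameter near the boundary may have no reflection in $\Theta$, even after shrinking. The argument of Lemma 2 then fails. Algorithm 4 instead measures gaps at a weighted sum of the centroids of all its confidence sets so far. Centroids are taken relative to the affine hull.

> **Algorithm 4**
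>
> Input: $z$. Set $Q'=16\beta^2dkQ$, $\mathcal C_1=\Theta$ and $v_0=0$. For $m=1,\dots,M$:
>
> 1. Let $\theta_m$ be the centroid of $\mathcal C_m$. Set $\alpha_m=\sqrt{T_{m-1}/(8M^2Q'T)}$ and $v_m=v_{m-1}+\alpha_m\theta_m$.
> 2. Run Probe$(v_m,z,T_m)$.
> 3. Set $\mathcal C_{m+1}=\{\theta\in\mathcal C_m:\|\theta-\bar\theta\|_V\le\beta\sqrt d\}$. If this set is empty, keep $\mathcal C_m$.

**Necessity of the geometric hypotheses.** The following result is proved in App. G.

**Theorem 4.** *Let $1\le M\le\log_2(T/2)$.*

1. *Some problem satisfying Assumption 1, with $K\le T$ fixed actions and asymmetric $\Theta$, forces every $M$-batch algorithm to have worst-case regret at least $cT^{1/(4M)}R_T^\star/\log^2T$.*
2. *Some problem satisfying Assumption 2, with $d=2$, $k=1$ and convex $\Theta\not\ni0$, has $R_T^\star=O(\log T)$ and forces every $M$-batch algorithm to have worst-case regret at least $cT^{1/M}$.*

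## 5 Conclusion

Soft elimination with $O(\log\log T)$ batches competes with full adaptivity on every convex linear problem whose parameter set contains the origin. The loss is logarithmic for finite symmetric problems and polynomial in the dimension in general. We do not know whether $\sqrt{\log(KT)}$, or the powers of $d$, are the best possible factors relative to $R_T^\star$. It also remains open whether ${\rm polylog}(KT)$ batches give a dimension-free guarantee without symmetry.

## A Table: comparison with related work

| Work | Setting | Regret, up to logarithms | Access to actions | Batches |
|---|---|---|---|---|
| [2, 5, 6] | contextual linear bandits | $d\sqrt T$ | enumeration | $O(\log\log T)$ |
| [1] | contextual linear bandits | $d^{3/2}\sqrt T$ | oracle | $O(\log\log T)$ |
| [16] | linear bandits | $d\sqrt T$ | oracle | $O(\log T)$ |
| [11, 12] | finite games, general feedback | optimal exponent of $T$ | enumeration | $T$ |
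| Theorem 1 | finite games, symmetric $\Theta$ | $R_T^\star$ | enumeration | $O(\log\log T)$ |
| Theorem 2 | contexts, general feedback, ball | $d\sqrt k(R_T^\star+\sqrt T)$ | oracle | $O(\log\log T)$ |
| Theorem 3 | contexts, general feedback, convex $\Theta\ni0$ | $d^{5/2}\sqrt kR_T^\star+1$, given $R_T^\star$ | oracle | $O(\log\log T)$ |

Table 1: Earlier guarantees and the guarantees proved here.

## B Proof of Lemmas 1–3: from adaptive algorithms to fixed designs

*Proof of Lemma 1.* Fix an algorithm with worst-case regret at most $T\epsilon$ under Gaussian noise. Let $\pi_t$ be its policy in round $t$, a function of the preceding history. Let $P_\theta$ be the law of the entire history under $\theta$.

Define $p$ by drawing $t$ uniformly, simulating $t-1$ rounds under $\theta$, and applying $\pi_t$. Since $\mathcal A_t$ is independent of the past, $T\Delta_\theta(p)$ equals the algorithm's regret at $\theta$. Thus $\Delta_\theta(p)\le\epsilon$.

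For $u$ as in the lemma, the chain rule gives
$${\rm KL}(P_\theta\|P_{\theta\pm u})=T\|u\|_p^2/2\le1/8.$$
By Pinsker's inequality and the triangle inequality, ${\rm TV}(P_{\theta+u},P_{\theta-u})\le1/2$. Moreover, every policy satisfies
$$\Delta_{\theta+u}(\pi)+\Delta_{\theta-u}(\pi)=J(\theta,u)+2\Delta_\theta(\pi)\ge J(\theta,u).$$
Gaps are nonnegative, so adding the regrets at $\theta\pm u$ yields
$$2T\epsilon\ge\int\sum_t\big(\Delta_{\theta+u}(\pi_t)+\Delta_{\theta-u}(\pi_t)\big)\min(dP_{\theta+u},dP_{\theta-u})\ge TJ(\theta,u)/2.\qquad∎$$

*Proof of Lemma 2.* Apply Lemma 1 at $\theta_0=4\epsilon\theta/\zeta\in\Theta/2$. The resulting policy has $\Delta_\theta(p)\le\zeta/4$.

Suppose $\max\{\|u\|_\Theta,\sqrt T\|u\|_p\}\le1/2$. Then $\theta_0\pm u\in\Theta$, and Lemma 1 gives $J(\theta_0,u)\le4\epsilon$. By (5), $N_{\theta,\zeta}(u)\le4\epsilon$. Homogeneity in $u$ proves (7). ∎

*Proof of Lemma 3.* Let $e=\theta'-\theta_\star$. By (4), validity and $\zeta'\le\zeta$,
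$$|\langle x^{\pi'}-x^\pi,e\rangle|\le\tfrac38\zeta'+\tfrac14\big(\Delta_\star(\pi)+\Delta_\star(\pi')\big).$$
Substitute this into
$$\langle x^{\pi'}-x^\pi,\theta'\rangle=\Delta_\star(\pi)-\Delta_\star(\pi')+\langle x^{\pi'}-x^\pi,e\rangle.$$
Maximizing over $\pi'$ gives an upper bound on $\Delta_{\theta'}(\pi)$, and choosing $\pi'$ optimal for $\theta_\star$ gives a lower bound:
$$\tfrac34\Delta_\star(\pi)-\tfrac38\zeta'\le\Delta_{\theta'}(\pi)\le\tfrac54\Delta_\star(\pi)+\tfrac38\zeta'.$$
Both validity inequalities follow. ∎

## C Proof of Theorem 1: regret analysis for finite action sets

Fix $\epsilon>R_T^\star/T$. Lemma 2 at $\theta=0$, together with $\|u\|_p\le1$ on $\Theta$, gives
$$D\le8\epsilon\sqrt T.\tag{11}$$

**Claim 1.** If $\zeta\ge8\epsilon$, then (6) is feasible with $s=8\epsilon$.

*Proof.* Take $p$ from Lemma 2. Equip $\mathbb R^d\times L^2(p;\mathbb R^k)$ with the norm $8\epsilon(\|u\|_\Theta+\sqrt T\|f\|_{L^2(p)})$. On the subspace of pairs $(u,(F_iu)_i)$, the functional $\langle\phi_{ab},u\rangle$ has norm at most one, by (7).

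A Hahn–Banach extension gives $r_{ab}\in\mathbb R^d$ and $g_{ab}$ with
$$\langle\phi_{ab},u\rangle=\langle r_{ab},u\rangle+\mathbb E_{i\sim p}\langle g_{ab}(i),F_iu\rangle.$$
They satisfy $\sup_{u\in\Theta}|\langle r_{ab},u\rangle|\le8\epsilon$ and $\|g_{ab}\|_{L^2(p)}\le8\epsilon\sqrt T$, which are the last two constraints in (6). ∎

**Claim 2.** With probability at least $1-1/T$, every estimate in step 3 satisfies $|\hat Z_{ab}-\langle\phi_{ab},\theta_\star\rangle|\le\tau$.

*Proof.* Within a batch, the variables $\langle g_{ab}(a_t),y_t\rangle$ have a common conditional mean, which is within $s$ of $\langle\phi_{ab},\theta_\star\rangle$. By Assumption 1 and (6), their conditional variances are at most $2Ts^2$.

Each block has at least $T_m/(2B)$ rounds. By Chebyshev's inequality, its average misses the mean by more than $4s\sqrt{BT/T_m}$ with probability at most $1/4$, given the earlier blocks. By the Azuma–Hoeffding inequality, at least half the blocks do so with probability at most $e^{-B/8}$. Add the bias $s$ and take a union bound over the $K^2M$ estimates. ∎

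Let $\zeta_m$ be the level at the start of batch $m$, and suppose the estimates of all earlier batches satisfy Claim 2. We show by induction that the current pair is valid and that
$$\zeta_m\le1920\,\epsilon\sqrt{BT/T_{m-1}}.\tag{12}$$
For $m=1$, validity follows from the definition of $D$, and (12) follows from (11).

In step 4, $\theta_\star$ is feasible, and any feasible $\theta'$ has $N_{\theta,\zeta}(\theta'-\theta_\star)\le3\tau$. Lemma 3 therefore shows that updates preserve validity.

The level never increases. If $T_m<B$, then (11) gives (12) for $m+1$. If $\zeta_m<8\epsilon$, that bound is immediate. Otherwise Claim 1 gives $s\le16\epsilon$, and $\zeta_{m+1}\le24\tau$ gives the bound.

By validity and (6), batch $m$ has conditional expected regret at most $3T_m\zeta_m$. Failure of Claim 2 contributes at most $D$ in total. Equations (2), (11) and (12) now give $R_T\le CM\rho_M\sqrt B\,T\epsilon$. The algorithm does not depend on $\epsilon$, so we let $\epsilon\downarrow R_T^\star/T$. ∎

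*Proof of Corollary 1.* Choose a grid with $\log K=O((n/\alpha)\log(LT))$ such that rounding to it changes every $f\in\mathcal F$ by at most $T^{-2}$. Let $\Theta$ be the closure of the restrictions of $\mathcal F$ to the grid, and let $x_a=F_a^\top$ be the coordinate vectors. Taking the closure does not change the minimax regret, because each algorithm's regret under Gaussian noise is continuous in $\theta$.

Rounding the actions of an algorithm changes the law of its history by at most $T^{-3/2}/2$ in total variation, by Pinsker's inequality. Hence the grid problem has minimax regret at most $R_T^\star+O(1)$. Its best action loses at most $T^{-2}$ per round. Now apply Theorem 1. ∎

## D Proof of Lemma 4: analysis of Probe

Put $\psi_t=\psi(F_{a_t}\xi_t)\in[0,d]$ and $U_t=F_{a_t}V_t^{-1}F_{a_t}^\top$. Since $0\preceq U_t\preceq\mathbf I$,
$$\psi_t\le d\|U_t\|_{\rm op}\le2d\log\det(\mathbf I+U_t)=2d\log\frac{\det V_{t+1}}{\det V_t}.$$
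As $V\preceq(1+n)\mathbf I$, we have $\sum_t\psi_t\le2d^2\ell$ surely.

Define
$$f(u)=\sup_\pi\{\mathbb E^\pi\psi(F_au)-\mu\Delta_\theta(\pi)\},\qquad\bar f(W)=\mathbb E_gf(W^{-1/2}g).$$
The function $f$ is convex, and the greedy policy shows that it is nonnegative. Step 2 attains the supremum defining $f(\xi_t)$. Writing $\mathbb E_t$ for expectation given the history before round $t$, we get
$$\mathbb E_t\psi_t=\bar f(V_t)+\mu\Delta_\theta(\pi_t).\tag{13}$$
Summing and taking expectations proves part 1.

For part 2, recall that $\mathbb E_te^{-X}\le e^{-\mathbb E_tX/2}$ when $X\in[0,1]$. Hence $\exp\sum_t(\mathbb E_t\psi_t/(2d)-\psi_t/d)$ has expectation at most one. By Markov's inequality, with probability at least $1-T^{-3}$,
$$\sum_t\mathbb E_t\psi_t\le4d^2\ell+6d\ell\le Q.$$
Since $V\succeq V_t$, the matrix $V_t^{1/2}V^{-1/2}$ is a contraction, and therefore a convex combination of orthogonal matrices. Convexity of $f$ and rotation invariance of $g$ give $\bar f(V)\le\bar f(V_t)$. By (13), $\bar f(V)\le Q/n$.

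For $\|u\|_2\le\sqrt d$, (10) gives $\|u\|_\pi^2\le\frac43k(f(u)+\mu\Delta_\theta(\pi)+T^{-2})$. Consequently,
$$I_{\theta,\zeta}(u)^2\le\tfrac43k\big(f(u)+Q/n+T^{-2}\big).$$
Taking $u=\xi$ and averaging proves part 2.

For part 3 we use Talagrand's comparison inequality [24, Theorems 8.5.5 and 8.6.1] in the following form. If $Z$ is 1-sub-Gaussian, $N'$ is a seminorm and $G$ is standard Gaussian, then with probability at least $1-\delta$,
$$N'(Z)\le C\sqrt{\log(2/\delta)}\,\mathbb EN'(G).$$
Take $N'(v)=N(V^{-1/2}v)$. Polar coordinates give $\mathbb EN'(G)\le\mathbb EN'(g)=w$. The vector $g$ is 1-sub-Gaussian, which proves the first assertion.

For the second, condition on the contexts and the vectors $g_t$ of the call. These determine all its actions. Each is independent of the preceding noise, so the conditional noise assumption is preserved. Thus $Z=V^{-1/2}\sum_tF_{a_t}^\top\eta_t$ is 1-sub-Gaussian, and
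$$N(\bar\theta-\theta_\star)\le N'(Z)+N'(V^{-1/2}\theta_\star).$$
By Jensen's inequality, $N'(v)\le\sqrt{\pi/2}\,\mathbb EN'(G)$ for $\|v\|_2\le1$. So the last term is at most $\sqrt{\pi/2}\,w$. The comparison inequality bounds the first term. ∎

## E Proof of Theorem 2: regret analysis for the unit ball

Let $z=\omega_T+T^{-1/2}$, which is admissible. Fix a batch and write $N=N_{\theta,\zeta}$, $I=I_{\theta,\zeta}$ and $w=\mathbb E_\xi N(\xi)$.

**Claim 3.** If $\zeta\ge2z\|\theta\|_2$ and part 2 of Lemma 4 holds, then $w\le8z\sqrt{kQT/n}$.

*Proof.* Let $\theta_0=z\theta/\zeta$. Suppose $2\|u\|_2\le1$ and $8TI(u)^2\le1$. Then $\theta_0\pm u\in\mathcal B_1$, and the premise of (8) holds at $(\theta_0,u)$. By (5), $N(u)\le z$.

Homogeneity gives $N(u)\le z(2\|u\|_2+\sqrt{8T}\,I(u))$ for all $u$. Hence $w\le z(2\sqrt d+\sqrt{32kQT/n})$, which implies the claim. ∎

**Claim 4.** With probability at least $1-T^{-3}$, the number chosen in step 4 satisfies $w/5\le s\le2\max\{s_0,\beta w\}$.

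*Proof.* Given $V$, the terms of $\hat J(s)$ are independent, lie in $[0,2\sqrt d]$, and have mean $\bar J(s)=\mathbb E_\xi J(s\theta/\zeta,\xi)$. In particular, the largest element of $S$ always passes the test. By Hoeffding's inequality and a union bound, $|\hat J(s)-\bar J(s)|\le s_0$ for all $s\in S$ with the stated probability.

If $s$ passes, then $\bar J(s)\le4s$, and (5) gives $w\le5s$.

Conversely, let $s\in S$ satisfy $s\ge\beta w$. By (5) and part 3 of Lemma 4, $\bar J(s)\le s+2\sqrt d\,T^{-3}\le2s$. So $s$ passes. The upper bound follows because $S$ is dyadic. ∎

Call a batch successful if part 2 of Lemma 4 and Claim 4 hold, and
$$N(\bar\theta-\theta_\star)\le\beta w,\qquad\|\bar\theta-\theta_\star\|_2\le\beta\sqrt d.$$
By part 3 of Lemma 4, a batch fails with probability at most $4T^{-3}$.

Suppose all batches before $m$ are successful. We show by induction that the current pair is valid, that $\|\theta\|_2\le2\beta\sqrt d$, and that
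$$\zeta_m\le640\,\beta^2z\sqrt{kQT/T_{m-1}}.\tag{14}$$
All three statements hold initially. After a successful batch, $N(\bar\theta-\theta_\star)\le5\beta s$, so an update preserves validity by Lemma 3. It also preserves the norm bound.

If $\zeta_m<2z\|\theta\|_2$, then $\zeta_{m+1}\le4\beta z\sqrt d$, which implies (14) for $m+1$. Otherwise $\zeta_{m+1}\le40\beta s$, and (14) follows from Claims 3 and 4 and $s_0\le z\sqrt{kQT/n}$.

By validity and part 1 of Lemma 4, batch $m$ has conditional expected regret at most $4T_m\zeta_m$. Failures contribute at most $8M/T^2\le1$. Now sum using (2), (14) and $\beta^2\sqrt Q\le Cd\ell^{3/2}$.

Finally, a round of Probe uses $k|\Lambda|$ oracle calls, and a round of step 3 uses $3|S|+1$. Both are $O(k\ell)$. The remaining work is linear algebra on $d\times d$ and $k\times d$ matrices. ∎

## F Proof of Theorem 3: regret analysis without symmetry

Because $\Theta$ is convex and contains $0$, it contains every nonnegative combination of its points with total weight at most one. We first use this to rescale admissibility.

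**Claim 5.** Suppose $\theta\pm u\in\Theta$, $A\ge1$, and $8T\|u\|_\pi^2\le A+\Delta_\theta(\pi)/z$ for all $\pi$. Then $J(\theta,u)\le z\sqrt A$.

*Proof.* The pair $(\theta/\sqrt A,u/\sqrt A)$ satisfies the premise of (8), and $J$ is positively homogeneous. ∎

Call a batch successful if part 2 of Lemma 4 holds and $\|\bar\theta-\theta_\star\|_V\le\beta\sqrt d$. By part 3 with $N=\|\cdot\|_V$, a batch fails with probability at most $2T^{-3}$. Fix $m$ and suppose all earlier batches are successful. Then $\theta_\star\in\mathcal C_m\subseteq\dots\subseteq\mathcal C_1$.

Define
$$\Phi_m(\pi)=\sum_{j\le m}\alpha_j\Delta_{\theta_j}(\pi),\qquad W_m=\sum_{j\le m}\alpha_j\le\frac1{\sqrt{8Q'}}\le\frac12.$$
Subadditivity of $h$ gives $\Delta_{v_j}\le\Phi_j\le\Phi_m$ for $j\le m$.

**Claim 6.** If $u=\sum_{j\le m}\alpha_ju_j$ with $u_j\in\mathcal C_j-\mathcal C_j$, then $8T\|u\|_\pi^2\le1+\Phi_m(\pi)/z$ for all $\pi$.

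*Proof.* Every seminorm $I$ satisfies $I(v)^2\le\|v\|_V^2\,\mathbb E_\xi I(\xi)^2$. To see this, condition $g$ on its component along $V^{1/2}v$ and apply Jensen's inequality.

For $j\ge2$, the matrix $V$ of batch $j-1$ satisfies $\|u_j\|_V\le2\beta\sqrt d$. Part 2 of Lemma 4 therefore gives
$$\|u_j\|_\pi^2\le\frac{Q'}{T_{j-1}}\big(1+\Delta_{v_{j-1}}(\pi)/z\big)\le\frac{Q'}{T_{j-1}}\big(1+\Phi_m(\pi)/z\big).$$
This also holds for $j=1$, since $\|u_1\|_\pi^2\le4$. The triangle inequality and the definition of $\alpha_j$ finish the proof. ∎

The main step is to find one policy that is good for all past centroids and for the true parameter. For $\theta\in\mathcal C_m$ and $t\ge0$, let
$$A_m(\theta,t)=1+\frac1z\min_\pi\{\Phi_m(\pi)+t\Delta_\theta(\pi)\}=1+\frac1z\Big[\sum_{j\le m}\alpha_jh(\theta_j)+th(\theta)-h(v_m+t\theta)\Big].$$
This is nondecreasing in $t$. Write $A_m$ for its value at $t=0$. The identity $\Delta_{v_m+t\theta}=\Phi_m+t\Delta_\theta-z(A_m(\theta,t)-1)$ implies
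$$1+\Phi_m(\pi)/z\le A_m(\theta,t)+\Delta_{v_m+t\theta}(\pi)/z.\tag{15}$$

**Claim 7.** If $\theta\in\mathcal C_m$ and $2(t+W_m)\le1$, then $\sqrt{A_m(\theta,2t+W_m)}\le\sqrt{A_m(\theta,t)}+\frac12$.

*Proof.* Put $A=A_m(\theta,t)$ and $A'=A_m(\theta,2t+W_m)$. Define
$$\theta_0=v_m+(2t+W_m)\theta,\qquad u=v_m-W_m\theta=\sum_{j\le m}\alpha_j(\theta_j-\theta).$$
Both $\theta_0+u=2(v_m+t\theta)$ and $\theta_0-u=2(t+W_m)\theta$ lie in $\Theta$. Substituting them into (3) gives $J(\theta_0,u)=2z(A'-A)$.

On the other hand, Claim 6, (15) and Claim 5 give $J(\theta_0,u)\le z\sqrt{A'}$. Thus $A'-A\le\sqrt{A'}/2$. Divide by $\sqrt{A'}+\sqrt A$. ∎

For $j<m$, apply Claim 7 at index $j$ with $\theta=\theta_{j+1}$, starting from $t=0$. After $i$ steps, $t=(2^i-1)W_j$. So $\lceil\log_2(W_{j+1}/W_j)\rceil$ steps reach $t\ge\alpha_{j+1}$. Each step is allowed, since it has $2(t+W_j)\le2W_{j+1}\le1$.

We have $A_{j+1}=A_j(\theta_{j+1},\alpha_{j+1})$, $A_1=1$ and $W_m/W_1\le M\sqrt T$. Summing over $j$, and applying Claim 7 once more with $\theta=\theta_\star$, gives
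$$\sqrt{A_m}\le\sqrt{A_m(\theta_\star,W_m)}\le1+\tfrac12\big(\log_2(M\sqrt T)+M\big).$$
Let $\bar A\le C\ell^2$ be the square of the right side. There is then a policy $\pi'$ with
$$\Phi_m(\pi')+W_m\Delta_\star(\pi')\le z\bar A.\tag{16}$$

We now use Minkowski's centroid inequality [25]: a compact convex set $\mathcal C\subset\mathbb R^d$ with centroid $o$ contains $o-(v-o)/d$ for every $v\in\mathcal C$. For $u=\alpha_m(\theta_\star-\theta_m)/d$, it shows that $v_m\pm u\in\Theta$.

Claims 5 and 6, with (15) at $t=0$, give $J(v_m,u)\le z\bar A$. By (3) and (16), every policy $\pi$ satisfies
$$\langle x^{\pi'}-x^\pi,u\rangle\le2z\bar A+\Delta_{v_m}(\pi).$$
Also, $\alpha_m\langle x^{\pi'}-x^\pi,\theta_m\rangle\le\Phi_m(\pi)\le\Delta_{v_m}(\pi)+z\bar A$. Combining these bounds,
$$\alpha_m\Delta_\star(\pi)=\alpha_m\Delta_\star(\pi')+\alpha_m\langle x^{\pi'}-x^\pi,\theta_m\rangle+d\langle x^{\pi'}-x^\pi,u\rangle\le(d+1)\big(\Delta_{v_m}(\pi)+2z\bar A\big).$$

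By part 1 of Lemma 4, batch $m$ has conditional expected regret at most $3(d+1)\bar AzT_m/\alpha_m$. Failures contribute at most $4M/T^2\le1$. Summing with (2) and $\sqrt{Q'}\le Cd^{3/2}\sqrt k\,\ell$ proves the theorem. ∎

## G Proof of Theorem 4: lower bounds

**Part 1.** Let $r=\lfloor\log_2(T/2)/M\rfloor$, $b=2^r\ge T^{1/M}/4$ and $\delta=\frac14\sqrt{b/T}$. The actions are the nodes of a complete binary tree of depth $rM$, so $K\le T$.

Let $\Theta$ consist of the nonnegative measures on the leaves with total mass at most $\delta$. The mean feedback at a node is the mass in its subtree. A leaf earns its mass, and an internal node earns zero.

*An adaptive algorithm.* Put $\tau=\delta b^{-1/4}$. Starting at the root, sample a node $\lceil C\tau^{-2}\log T\rceil$ times, and visit its children if the average is at least $2\tau$. Then commit to the visited leaf with the largest average, or to any leaf if none was visited.

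With probability at least $1-1/T$, all averages are accurate to within $\tau$. On this event, at most $\delta/\tau=b^{1/4}$ nodes per level are expanded, and every leaf of mass at least $3\tau$ is visited. Exploration costs at most $\delta$ per round, and the final choice costs at most $3\tau$ per round. Therefore
$$R_T^\star\le C\delta\, b^{1/4}\tau^{-2}\log^2T+3\tau T+1\le Cb^{1/4}\sqrt T\log^2T.$$

*Batched algorithms.* Place mass $\delta$ on a uniformly random leaf $v$, and let $v^{(m)}$ be its ancestor at depth $rm$. Consider a modified process in which, during batch $m$, all nodes of depth at least $rm$ return pure noise.

In this process, the feedback of the first $m-1$ batches depends on $v$ only through $v^{(m-1)}$. So each action of batch $m$ lies in the subtree of $v^{(m)}$ with probability at most $1/b$. Only those actions can have different means in the two processes. Hence the relative entropy of the modified process with respect to the true one is at most $T\delta^2/(2b)=1/32$, and their total variation distance is at most $1/8$.

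The expected fraction of rounds in which the true process plays $v$ is thus at most $1/b+1/8\le5/8$. The regret is at least $\frac38T\delta=\frac3{32}\sqrt{bT}$. Dividing the two bounds proves part 1.

**Part 2.** Let $\Theta=\{(1,s)/2:|s|\le1\}$. For $a\in[-1,1]$, set $x_a=(-a^2,2a)/3$ and $F_a=(0,1)$. This is prediction with squared loss: the gap of $a$ is $(a-s)^2/6$. Playing twice the average observation, clipped to $[-1,1]$, shows that $R_T^\star=O(\log T)$.

Let $0=t_0\le t_1\le\dots\le t_M=T$ be the batch endpoints. For some $m$, the number $n=\max\{1,t_{m-1}\}$ satisfies $t_m/n\ge T^{1/M}$.

Consider $s=\pm1/\sqrt n$. The first $t_m$ actions depend only on the first $t_{m-1}$ observations, whose two laws are within total variation distance $1/2$. The two gaps of any action sum to at least $1/(3n)$. As in the proof of Lemma 1, one of the two regrets is at least $t_m/(12n)\ge T^{1/M}/12$. ∎
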